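# A SHORT PROOF OF FINITE TERMINATION FOR THE BEST–RITTER QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best and Ritter showed that their conjugate direction algorithm, started at a feasible point, solves a convex quadratic program or detects its unboundedness in finitely many iterations, provided the active constraint gradients are linearly independent at every feasible point. A short, self-contained proof is given under the same assumptions. It uses one invariant for all three updates and allows steps of length zero. For a non-convex objective, the same proof gives termination with a Karush–Kuhn–Tucker point or with unboundedness.

AMS Subject Classification: 90C20, 90C25.

Key Words: Quadratic programming, active set methods, conjugate directions, finite termination.

## SIGNIFICANCE AND EXPLANATION

A termination proof for an active set method must show that the updates preserve the meaning of the stored data. It must also show that the method cannot go on exchanging constraints without moving. For the Best–Ritter algorithm, the first task becomes easy when the data are read as a system of coordinates, since each update is then a substitution. The second reduces to comparing two consecutive iterations.

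## 1. Introduction

Let $C$ be a symmetric $(n,n)$ matrix, let a prime denote the transpose, and put

$$F(y)=c'y+\tfrac12y'Cy,\qquad g(y)=c+Cy .$$

The problem to be solved is

$$\min\{F(y)\mid a_p'y\le b_p,\ p=1,\dots,m\}.\tag{1}$$

A feasible $x$ is a *Karush–Kuhn–Tucker point* if $-g(x)$ is a non-negative combination of the gradients $a_p$ of the constraints active at $x$. We call (1) *non-degenerate* if these gradients are linearly independent at every feasible $x$.

The main theorem of Best and Ritter [3, Theorem 3] concerns non-degenerate problems with $C$ positive semi-definite. It says that their algorithm stops after finitely many iterations, having found an optimal solution or established that (1) is unbounded from below. We reprove this theorem for the same algorithm and the same initial data.

The classical argument for such results is that no working set occurs twice at a stationary point. It goes back at least to Beale [1, 2]. The shortest versions known to us assume that steps have positive length, as in Nocedal and Wright [6, Section 16.5] for strictly convex problems and Rontsis, Goulart and Nakatsukasa [7, Section 3.1.4] for a related problem. Non-degeneracy in the above sense does not imply that assumption. Forsgren, Gill and Wong [4] treat other methods for the semi-definite case by controlling the non-singularity of Karush–Kuhn–Tucker matrices. The proof in [3] uses a four-part lemma on Householder matrices, the Sherman–Morrison formula, five families of identities whose verification is left to the reader, and a separate discussion of zero steps.

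The present proof is simpler in two respects.

1. The five families of identities are replaced by one statement about coordinates, which is preserved by substitution. No inverse matrix formula or equality constrained subproblem is needed.
2. Sequences of zero steps need not be followed. A repeated working set forces two *consecutive* iterations to compute different multipliers at the same point, which contradicts linear independence.

The algorithm, including its Householder update, is due to Best and Ritter. Orthogonal updating of conjugate directions also appears in Goldfarb and Idnani [5]. The use of slacks and derivatives of $F$ as coordinates is Beale's device of "free variables" [1, 2]. Our contribution is to apply that device to the updates of [3], together with the argument in item 2.

Section 2 describes the changes of coordinates. Section 3 states the algorithm and proves the theorem. Section 4, which is not needed for the main result, recovers the local optimality theorem of [3].

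## 2. General Description of the Proof

The algorithm stores a point $x$, a basis $c_1,\dots,c_n$ of $\mathbb R^n$, and labels $\alpha_1,\dots,\alpha_n\in\{-1,0,1,\dots,m\}$. In [3] these are $x_j$, the columns of $D_j^{-1}$, and $J_j$. The point and the basis define affine coordinate functions $t_1,\dots,t_n$ by

$$y=x+\sum_i t_i(y)\,c_i .$$

Thus $t_i(x)=0$ and $t_i(x+c_k)=\delta_{ik}$. For every vector $d$,

$$d'(y-x)=\sum_i(d'c_i)\,t_i(y).\tag{2}$$

The invariant is that each non-zero label names its coordinate. For all $y$,

$$t_i(y)=\begin{cases}a_{\alpha_i}'y-b_{\alpha_i},&\text{if }\alpha_i>0,\\ c_i'g(y),&\text{if }\alpha_i=-1.\end{cases}\tag{3}$$

Nothing is required when $\alpha_i=0$. Every update is composed of the following operations.

**Lemma 1**

a) *(Move.)* Adding a multiple of $c_k$ to $x$ changes no coordinate except $t_k$.

b) *(Reflection.)* Let $P$ be a matrix formed from some of the $c_i$, whose coordinates form the vector $P'g(y)$, and let $Q$ be orthogonal. If $P$ is replaced by $PQ$, these coordinates become $(PQ)'g(y)$ and the others are unchanged.

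c) *(Pivot at $r$ on $h$.)* Let $h$ be an affine function with gradient $d$, such that $h(x)=0$ and $d'c_r\ne0$. Then

$$\hat c_r=c_r/(d'c_r),\qquad \hat c_i=c_i-(d'c_i)\,\hat c_r\quad(i\ne r)\tag{4}$$

is a basis. Its $r$-th coordinate is $h$, and the other coordinates are unchanged.

**Proof:**

Part a) is immediate. In b) and c) the new vectors have the same span as the old ones. Part b) now follows from $PP'g(y)=(PQ)(PQ)'g(y)$. For c), equations (4) and (2) give

$$\sum_i t_ic_i=\sum_{i\ne r}t_i\hat c_i+\Big(\sum_i(d'c_i)t_i\Big)\hat c_r=\sum_{i\ne r}t_i\hat c_i+h\,\hat c_r .\qquad\blacksquare$$

## 3. Detailed Formulation and Proof

As in [3], the initial data are a feasible $x$, a basis, and labels $\alpha_i\ge0$. Whenever $\alpha_i>0$, constraint $\alpha_i$ must be active at $x$ and must satisfy $a_{\alpha_i}'c_k=\delta_{ik}$ for all $k$. One may, for example, take any basis and all labels zero. Arithmetic is exact, and ties in the choice of an index are broken arbitrarily. An iteration consists of the following steps.

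**Step 1: Search direction.** Write $g=g(x)$.

*Step 1.1.* If $g'c_i=0$ for all $i$ with $\alpha_i=0$, go to Step 1.2. Otherwise choose $k$ with $\alpha_k=0$ maximizing $|g'c_k|$, put $s=\operatorname{sign}(g'c_k)\,c_k$, and go to Step 2.

*Step 1.2.* If $g'c_i\le0$ for all $i$ with $\alpha_i>0$, stop and return $x$. Otherwise choose $k$ with $\alpha_k>0$ maximizing $g'c_k$, and put $s=c_k$.

**Step 2: Stepsize.** Put $\tilde\sigma=g's/s'Cs$ if $s'Cs>0$, and $\tilde\sigma=\infty$ otherwise. Put

$$\hat\sigma=\min\Big\{\frac{a_p'x-b_p}{a_p's}\ \Big|\ a_p's<0\Big\},$$

with $\ell$ a minimizing index, or $\hat\sigma=\infty$ if the set is empty. Let $\sigma=\min\{\tilde\sigma,\hat\sigma\}$. If $\sigma=\infty$, stop and report unboundedness.

**Step 3: Update.** Replace $x$ by $x-\sigma s$. Let $P$ be the matrix of the $c_i$ with $\alpha_i=-1$, its columns keeping their indices $i$. Carry out the one case that applies.

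*Step 3.1* ($\sigma=\tilde\sigma$). With $\gamma=(c_k'Cc_k)^{1/2}$, pivot at $k$ on $h(y)=c_k'g(y)/\gamma$. Set $\alpha_k=-1$.

*Step 3.2* ($\sigma<\tilde\sigma$ and $u=P'a_\ell\ne0$). Choose $\nu$ maximizing $|u_\nu|$. With $e_\nu$ the corresponding unit vector, put

$$\theta=-\operatorname{sign}(u_\nu)\|u\|,\qquad v=\theta e_\nu-u,\qquad Q=I-2vv'/v'v .$$

Replace $P$ by $PQ$, and then pivot at $\nu$ on $h(y)=a_\ell'y-b_\ell$. Set $\alpha_\nu=\ell$ and $\alpha_k=0$.

*Step 3.3* ($\sigma<\tilde\sigma$, and $P$ is empty or $P'a_\ell=0$). Pivot at $k$ on $h(y)=a_\ell'y-b_\ell$. Set $\alpha_k=\ell$.

Writing out (4) gives the formulas in Steps 3.1–3.3 of [3]. There the columns that keep the label $-1$ are left out of the pivot. This makes no difference, because by (5) below the pivot does not alter them.

**Lemma 2**

Every update is well defined. At the start of every iteration, $x$ is feasible, the $c_i$ form a basis, and (3) holds.

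**Proof:**

Initially (3) follows from (2). Suppose the assertion holds at the start of an iteration. Since $0\le\sigma\le\hat\sigma$, the new point is feasible; we now call it $x$. By Lemma 1a), the move preserves (3) for $i\ne k$. This covers all columns of $P$, since $\alpha_k\ge0$.

In Step 3.2 we have $v_\nu\ne0$, so $Q$ is a symmetric orthogonal matrix. By Lemma 1b), the reflection also preserves (3) for $i\ne k$.

We check that the pivot, at $r=k$ or $r=\nu$ and with $d=\nabla h$, satisfies

$$h(x)=0,\qquad d'c_r\ne0,\qquad d'c_i=0\ \text{ for all }i\ne r\text{ with }\alpha_i=-1.\tag{5}$$

- In Step 3.1, $\sigma=\tilde\sigma$ gives $s'g(x)=0$, so $h(x)=0$. Also $d'c_k=\gamma>0$. If $\alpha_i=-1$, then $\gamma\,d'c_i=c_i'Cc_k=t_i(x+c_k)-t_i(x)=0$.
- In Step 3.2, $\sigma=\hat\sigma$ gives $h(x)=0$. From $\|u+v\|=\|u\|$ we get $v'v=-2v'u$. Hence $(PQ)'d=Qu=u+v=\theta e_\nu$, with $\theta\neq0$.
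- In Step 3.3, again $h(x)=0$, while $d'c_k=\pm a_\ell's\ne0$ and $P'd=0$.

By (5) and Lemma 1c), the pivot makes $h$ the $r$-th coordinate. It changes no other coordinate and no other column labelled $-1$. The new label $\alpha_r$ names $h$, since in Step 3.1 the new $k$-th column is $c_k/\gamma$. Finally, if $k\ne r$, the new $\alpha_k$ is $0$. Thus (3) holds for every index. $\blacksquare$

**Theorem 3**

Let (1) be non-degenerate, and let the initial data be as above. Then the algorithm stops within $(2n+1)(2^m+1)$ iterations. If it stops in Step 2, then (1) is unbounded from below. If it stops in Step 1.2, then $x$ is a Karush–Kuhn–Tucker point, and is an optimal solution when $C$ is positive semi-definite.

**Proof:**

Step 1 ensures $g's>0$. Hence $\tilde\sigma>0$, and

$$F(x-\tau s)=F(x)-\tau g's+\tfrac12\tau^2s'Cs$$

decreases strictly as $\tau$ goes from $0$ to $\tilde\sigma$. So every non-zero step lowers $F$. If $\sigma=\infty$, the whole ray is feasible and $F$ tends to $-\infty$ along it.

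Let $W$ be the set of positive labels. By (3), these labels are distinct, their constraints are active at $x$, and $g'c_i=0$ whenever $\alpha_i=-1$. Call an iteration *stationary* if it reaches Step 1.2. In that case $g'c_i=0$ for $\alpha_i=0$ as well, so (2) and (3) give

$$g(x)'(y-x)=\sum_{p\in W}\lambda_p\,(a_p'y-b_p)\quad\text{for all }y,\qquad\text{where }\lambda_{\alpha_i}=g'c_i .\tag{6}$$

In particular, $g(x)=\sum_{p\in W}\lambda_pa_p$. At a stop in Step 1.2 all $\lambda_p\le0$, so $x$ is a Karush–Kuhn–Tucker point. If $C$ is positive semi-definite, (6) then gives $F(y)-F(x)\ge g(x)'(y-x)\ge0$ for every feasible $y$.

We claim that *no two stationary iterations have the same $W$*. Suppose that iterations $j<q$ do, and let $x_j,x_q$ be their starting points. Applying (6) at each point, with $y$ the other, yields

$$F(x_q)-F(x_j)=\tfrac12\big(g(x_j)+g(x_q)\big)'(x_q-x_j)=0 .$$

Therefore iterations $j,\dots,q-1$ all have $\sigma=0<\tilde\sigma$. Each of them erases the label $\alpha_k$ and installs a label $\ell$. This preserves $|W|$ if the iteration is stationary, and increases $|W|$ otherwise. Since $|W|$ returns to its initial value, iterations $j,\dots,q$ are all stationary. In particular, iteration $j+1$ is stationary.

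Let $p=\alpha_k$ be the label erased in iteration $j$. There $a_p's=1$ by (3), whereas $a_\ell's<0$. So $p\ne\ell$, and $p$ is absent from $W$ in iteration $j+1$. Iterations $j$ and $j+1$ thus express the same vector $g(x_j)$ in terms of gradients active at $x_j$. The first expression has $\lambda_p>0$, and the second does not involve $a_p$. This contradicts non-degeneracy and proves the claim.

Hence at most $2^m$ iterations are stationary. Any other completed iteration changes exactly one label, moving it forward in the order

$$0,\quad -1,\quad \text{positive}.$$

So at most $2n$ of these occur in succession. Allowing for a last iteration that stops in Step 2, the total is at most $2^m+2n(2^m+1)+1=(2n+1)(2^m+1)$. $\blacksquare$

**Remark.** Zero steps do occur in non-degenerate problems, and they need not enlarge $W$. Minimize $\frac12(y_1^2+y_2^2)-y_1$ subject to $-y_1\le0$ and $y_1-y_2\le0$. Start at $x=0$ with $c_1=(-1,0)'$, $c_2=(0,1)'$ and labels $(1,0)$. The first iteration has $\sigma=0$ and changes $W$ from $\{1\}$ to $\{2\}$. The discussion of zero steps in [3] counts only the constraints that enter. The comparison of iterations $j$ and $j+1$ above also accounts for exchanges of this kind.

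## 4. The Non-Convex Case

Convexity was used only to pass from (6) to global optimality. For an arbitrary symmetric $C$, the same coordinates give the local result [3, Theorem 5]. The algorithm is now started at an extreme point, with its $n$ active constraints as labels. This choice of labels is implicit in [3, Lemma 4].

**Lemma 4**

If all initial labels are positive, then no label is zero at the start of a stationary iteration.

**Proof:**

It suffices to show that at the start of each iteration at most one label $\alpha_i$ is zero, and that $g'c_i\ne0$ for such a label. This is true initially. If it is true at some iteration, Step 1 selects the zero label when there is one. After the update, therefore, only $\alpha_k$ can be zero, and only through Step 3.2.

In that case $\sigma<\tilde\sigma$, so the gradient at the new point is not orthogonal to the old $c_k$. It is orthogonal to the columns of $P$, because the move preserves (3) for them. The update changes $c_k$ by a combination of these columns, so the gradient is not orthogonal to the new $c_k$ either. $\blacksquare$

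**Theorem 5**

Let (1) be non-degenerate and let all initial labels be positive. After finitely many iterations the algorithm either detects unboundedness or returns a Karush–Kuhn–Tucker point $x$. If every constraint active at $x$ has a positive multiplier, then $x$ is a strict local minimizer.

**Proof:**

By Theorem 3, only the last assertion remains. The multipliers are the numbers $-\lambda_p$ from (6), so $\lambda_p<0$ for $p\in W$. Let $y$ be feasible, write $t_i=t_i(y)$, and put $z=\sum_{\alpha_i>0}t_ic_i$. By (3), $t_i\le0$ when $\alpha_i>0$, and $c_i'Cc_k=\delta_{ik}$ for all $k$ when $\alpha_i=-1$. By Lemma 4 there are no other labels. Thus (6) gives

$$F(y)-F(x)=\sum_{\alpha_i>0}|\lambda_{\alpha_i}|\,|t_i|+\tfrac12z'Cz+\tfrac12\sum_{\alpha_i=-1}t_i^2 .$$

The middle term is a quadratic form in the variables of the first sum. For $y$ near $x$, its absolute value is therefore at most half of that sum. Hence $F(y)>F(x)$ for all feasible $y\ne x$ near $x$. $\blacksquare$
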